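\documentclass[11pt]{article}

\usepackage[textwidth=17cm,textheight=24cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\Dirac}{Dirac}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\xV}{\mathcal{V}}
\newcommand{\xQ}{\mathcal{Q}}
\newcommand{\hmin}{\underline{h}}
\newcommand{\hmax}{\overline{h}}
\newcommand{\sbar}{\bar{\sigma}_{\theta}}

\allowdisplaybreaks

\begin{document}
\title{Conservative targeted learning by survey sampling:\\
  exactly half of the gain can be guaranteed}
\author{Claude}
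\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  With independent data and a well specified propensity model, the usual
  confidence interval around the targeted minimum loss estimator (TMLE) of an
  average effect is conservative, however wrong the outcome model may be. We
  ask what is left of this guarantee when the TMLE is computed from a
  sub-sample drawn with unequal probabilities, as proposed by Bertail, Chambaz
  and Joly. It can fail as soon as the design is not uniform. We find the
  exact worst-case variance and turn it into a valid interval, which also
  covers a class of penalized propensity fits of growing dimension. We then
  find the design that minimizes it. Absent information on the outcome model,
  the best standard deviation that can be guaranteed is the midpoint of those
  announced for uniform and for optimized sampling. No other estimator and no
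  other sampling scheme, even a sequential one, can guarantee more. We solve
  the problem for every given bound on the misspecification, and work out two
  examples.\\~\\
  keywords: conservative inference; double robustness; minimax design; survey
  sampling; targeted minimum loss estimation (TMLE)
\end{abstract}

\section{Introduction}
\label{sec:intro}

Outcome models are often wrong. Targeted learning tolerates this, provided
that the mechanism which assigns the exposure is well modeled. The estimator
then remains consistent, and the confidence interval based on the influence
curve errs on the safe side. The reason is that fitting the propensity score
by maximum likelihood subtracts an orthogonal projection from the influence
curve~\cite{RRZ94,vdLR03,HE04}.

Faced with a data set of huge size $N$, Bertail, Chambaz and Joly~\cite{BCJ}
compute the TMLE from $n\ll N$ observations. These are selected by rejective
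sampling, with probabilities proportional to a function $h$ of a summary
measure $V$. Let $P_{0}$ be the law of an observation, $f_{1}$ the limit of
the estimated influence curve, and
$f_{2}(V)\equiv E_{P_{0}}[f_{1}^{2}|V]^{1/2}$. The asymptotic variance
in~\cite{BCJ} is $P_{0}f_{1}^{2}h^{-1}$, which is smallest at
$h^{\circ}\equiv f_{2}/P_{0}f_{2}$. Moving from uniform sampling to
$h^{\circ}$ thus lowers the announced standard deviation from
$(P_{0}f_{2}^{2})^{1/2}$ to $P_{0}f_{2}$.

Their theorem assumes that a second-order term is negligible. In general it is
not when the outcome model is wrong and the propensity score is estimated,
which is the case where one counts on conservativeness. They also caution that
their variance estimator is not known to be conservative. Hence our question:
{\em how much of the announced gain can be guaranteed if only the propensity
  model is trusted?}

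The answer is one half. The smallest standard deviation that can be guaranteed
is
\begin{equation}
  \label{eq:half}
  \frac{(P_{0}f_{2}^{2})^{1/2}+P_{0}f_{2}}{2},
  \quad\text{and it is guaranteed by}\quad
  h\propto f_{2}+(P_{0}f_{2}^{2})^{1/2}.
\end{equation}
More generally, suppose that the angle between $f_{1}$ and the efficient
influence curve is known to be at most $\theta$. Then $h^{\circ}$ should be
rotated towards the uniform design by the angle $\theta$, but never beyond the
bisector. The matching lower bound applies to all estimators and all ways of
choosing $n$ observations. The half which is lost is the price of not knowing
the propensity score, a price which is zero under uniform
sampling~\cite{Hahn98}.

Recent work on semiparametric inference from complex samples includes
cross-fitted survey TMLEs with design-based variances~\cite{Karim26},
efficient TMLEs for two-phase designs~\cite{Qiu26} and efficiency theory for
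dependent designs~\cite{CM26}. For independent data, the extra term created by
a misspecified nuisance can be estimated through further regressions or
calibration~\cite{Benkeser17,vdLLC24}, and conservativeness is known to fail
for the effect on the treated~\cite{RH22}. Mixing an optimized design with the
uniform one is an old safeguard~\cite{Hesterberg95}. It is used in active
inference~\cite{ZC24}, where the interpolation has been tuned by robust
optimization against errors in the estimate of $f_{2}$~\cite{LZC25}. Here
$f_{2}$ may be known exactly, and the danger comes from the propensity fit. We
know of no earlier derivation of the worst-case variance, of the minimax
design, or of the lower bound.

\paragraph{Organization.}
Section~\ref{sec:main} defines the estimator and states the results.
Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:num}
evaluates the bounds at the three designs reported in~\cite{BCJ}. All proofs
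are deferred to the appendix.

\section{Conservative targeted learning}
\label{sec:main}

We write $Pf$ for $\int fdP$, $\|\cdot\|$ for the norm of $L^{2}(P_{0})$ and
$|\cdot|$ for the Euclidean norm. The variable $Z$ is standard Gaussian, with
quantiles $\xi_{\alpha}$.

\subsection{The sub-sample and the estimator}

\paragraph{Rejective sampling.}
Let $O_{1},\ldots,O_{N}$ be independent copies of $O\equiv(W,A,Y)\sim P_{0}$,
with $A\in\{0,1\}$ and $Y\in[0,1]$. Set $g_{0}(a|W)\equiv P_{0}(A=a|W)$ and
$Q_{0}(A,W)\equiv E_{P_{0}}[Y|A,W]$. The parameter of interest is
\begin{equation*}
  \psi_{0}\equiv\Psi(P_{0})\equiv E_{P_{0}}[Q_{0}(1,W)-Q_{0}(0,W)],
\end{equation*}
and we suppose that $|\psi_{0}|<1$. The summary measure $V\in\xV$ is a
function of $O$. A {\em design} is a function $h$ on $\xV$ such that
$P_{0}h=1$, $\hmin\equiv\inf h>0$ and $\hmax\equiv\sup h<\infty$.

Let $n\to\infty$ with $n/N\to0$, and set $p_{i}\equiv nh(V_{i})/N$. Given the
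data, let $\varepsilon_{1},\ldots,\varepsilon_{N}$ be independent Bernoulli
variables with parameters $p_{1},\ldots,p_{N}$. The rejective sample
$(\eta_{1},\ldots,\eta_{N})$ follows their conditional law given
$\sum_{i}\varepsilon_{i}=n$~\cite{Hajek64}. The Horvitz-Thompson measure is
\begin{equation*}
  \Pn\equiv\frac{1}{N}\sum_{i=1}^{N}\frac{\eta_{i}}{p_{i}}\Dirac(O_{i})
  =\frac{1}{n}\sum_{i=1}^{N}\frac{\eta_{i}}{h(V_{i})}\Dirac(O_{i}).
\end{equation*}

\paragraph{Targeted estimator.}
Let $X\equiv X(W)\in\xR^{d}$ be a vector of covariates, which may change with
$n$, and set $g_{\beta}(1|W)\equiv\expit(\beta^{\top}X)$. With $\ell$ the
logistic loss, the propensity score is estimated by
$g_{n}\equiv g_{\beta_{n}}$, where
\begin{equation}
  \label{eq:fit}
  \beta_{n}\equiv\argmin_{\beta\in\xR^{d}}
  \left\{\Pn\ell(A,g_{\beta}(1|W))+\pen_{n}(\beta)\right\}.
\end{equation}
The choice $\pen_{n}\equiv0$ gives the weighted fit of \cite[Section~3.1]{BCJ}.
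Introduce
\begin{gather*}
  H_{g}(A,W)\equiv\frac{2A-1}{g(A|W)},\qquad
  Q^{t,g}\equiv\expit(\logit Q+tH_{g}),\\
  D(Q,g,\psi)(O)\equiv H_{g}(A,W)(Y-Q(A,W))+Q(1,W)-Q(0,W)-\psi.
\end{gather*}
Given an initial estimator $Q_{n}$ built on the sub-sample, let $t_{n}$
minimize $t\mapsto\Pn\ell(Y,Q_{n}^{t,g_{n}}(A,W))$ and define
\begin{equation*}
  Q_{n}^{*}\equiv Q_{n}^{t_{n},g_{n}},\qquad
  \psi_{n}^{*}\equiv\frac{\Pn(Q_{n}^{*}(1,W)-Q_{n}^{*}(0,W))}{\Pn1},\qquad
  D_{n}\equiv D(Q_{n}^{*},g_{n},\psi_{n}^{*}).
\end{equation*}
We divide by $\Pn1$ so that $\Pn D_{n}=0$ holds exactly. The variance
estimator of~\cite{BCJ} is $\Sigma_{n}\equiv\Pn D_{n}^{2}h^{-1}$.

\subsection{Main theorems}

We make three assumptions, in which $\delta>0$ and $C<\infty$ do not depend on
$n$.
\begin{description}
\item[A1 (propensity model)] There is $\beta_{0}\in\xR^{d}$ such that
  $g_{0}=g_{\beta_{0}}$, and $\delta\leq g_{0}\leq1-\delta$. The matrix
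  $\mathcal{I}\equiv P_{0}[g_{0}(0|W)g_{0}(1|W)XX^{\top}]$ is invertible,
  $X^{\top}\mathcal{I}^{-1}X\leq Cd$, and $d^{3}=o(n)$.
\item[A2 (penalty)] The function $\pen_{n}:\xR^{d}\to[0,\infty]$ is
  deterministic, convex, lower semicontinuous and finite at $\beta_{0}$.
  Moreover, $\pen_{n}(\beta_{0}+u)=\pen_{n}(\beta_{0}-u)$ for all $u$.
\item[A3 (outcome model)] The estimator $Q_{n}$ belongs to a fixed, pointwise
  measurable class $\xQ$ of functions with values in $[\delta,1-\delta]$ which
  has a finite uniform entropy integral. There is $Q_{\infty}\in\xQ$ such that
  $\|Q_{n}-Q_{\infty}\|=o_{P}(d^{-1/2})$.
\end{description}
Nothing ties $Q_{\infty}$ to $Q_{0}$. The function
$U(t)\equiv P_{0}H_{g_{0}}(Y-Q_{\infty}^{t,g_{0}})$ has a negative derivative
and decreases from $\psi_{0}+1$ to $\psi_{0}-1$. Let $t_{1}$ be its zero, and
set
\begin{equation*}
  Q_{1}\equiv Q_{\infty}^{t_{1},g_{0}},\quad
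  f_{1}\equiv D(Q_{1},g_{0},\psi_{0}),\quad
  f_{2}(V)\equiv E_{P_{0}}[f_{1}^{2}|V]^{1/2},\quad
  \sigma_{1}^{2}(h)\equiv P_{0}f_{2}^{2}h^{-1}.
\end{equation*}
We exclude the trivial case $f_{1}=0$.

The efficient influence curve $f_{0}\equiv D(Q_{0},g_{0},\psi_{0})$ is
orthogonal to the space $\mathcal{T}$ of functions of $(A,W)$ that are
centered given $W$, and $f_{1}-f_{0}\in\mathcal{T}$. We can therefore measure
the misspecification by the angle $\theta_{0}\in[0,\pi/2]$ such that
\begin{equation*}
  \|f_{0}\|=\|f_{1}\|\cos\theta_{0},\qquad
  \|f_{1}-f_{0}\|=\|f_{1}\|\sin\theta_{0}.
\end{equation*}
The user supplies an upper bound $\theta\in(0,\pi/2]$ on $\theta_{0}$. The
choice $\theta=\pi/2$ is always correct. Define
\begin{gather}
  \notag
  b_{\theta}^{2}(a)\equiv(1-a)^{2}+(2a-1)\sin^{2}\theta,\qquad
  w_{a,c}\equiv\frac{a^{2}}{h-c}+\frac{b_{\theta}^{2}(a)}{c},\\
  \label{eq:env}
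  \sbar^{2}(h)\equiv\inf_{a,c}P_{0}f_{2}^{2}w_{a,c},\qquad
  \bar{\Sigma}_{n}\equiv\inf_{a,c}\Pn D_{n}^{2}w_{a,c},
\end{gather}
where the infima are over $a\in[1/2,1]$ and $c\in(0,\hmin)$. When
$\theta=\pi/2$ the best $a$ is $1/2$, and the weight $1/h$ in $\Sigma_{n}$ is
simply replaced by $h/(4c(h-c))$.

\begin{theorem}
  \label{thm:valid}
  Suppose that {\bf A1}, {\bf A2}, {\bf A3} hold and that
  $\theta_{0}\leq\theta$.
  \begin{enumerate}
  \item[(i)] For every $x>0$,
    \begin{equation}
      \label{eq:tail}
      \limsup_{n\to\infty}
      P\left(\sqrt{n}|\psi_{n}^{*}-\psi_{0}|>x\sbar(h)\right)\leq P(|Z|>x).
    \end{equation}
    Moreover, $\Sigma_{n}\to\sigma_{1}^{2}(h)$ and
    $\bar{\Sigma}_{n}\to\sbar^{2}(h)$ in probability. Hence
    $[\psi_{n}^{*}\pm\xi_{1-\alpha/2}(\bar{\Sigma}_{n}/n)^{1/2}]$ covers
    $\psi_{0}$ with asymptotic probability at least $1-\alpha$.
  \item[(ii)] If $X$ is fixed and $\pen_{n}\equiv0$, then
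    $\sqrt{n}(\psi_{n}^{*}-\psi_{0})$ is asymptotically Gaussian, centered,
    with variance $P_{0}(f_{1}-\Pi f_{1})^{2}h^{-1}$. Here $\Pi$ is the
    orthogonal projection in $L^{2}(P_{0})$ onto the span of the coordinates
    of $(A-g_{0}(1|W))X$.
  \end{enumerate}
\end{theorem}

Part (ii) is the classical expansion, and it shows where the trouble lies. The
projection is orthogonal for $P_{0}$, whereas the variance is computed with
$h^{-1}P_{0}$.

The bound $\sbar(h)$ is attained in very simple models. A {\em profile}
$(\nu,f)$ consists of a law $\nu$ with positive masses on a finite set $\xV$
and a function $f:\xV\to(0,\infty)$. A {\em saturated configuration} consists
of a finitely supported $P_{0}$ with $0<g_{0}<1$, a summary measure $V$, and a
function $Q_{\infty}$ with values in $(0,1)$. The TMLE is then run with
$Q_{n}\equiv Q_{\infty}$, with one indicator for each value of $W$ as
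covariates, and with no penalty. The configuration {\em has profile} $(\nu,f)$
if $V\sim\nu$ and $f_{2}$ is a positive multiple of $f$.

\begin{theorem}
  \label{thm:sharp}
  For every profile $(\nu,f)$, design $h$ and $\theta\in(0,\pi/2]$, there is a
  saturated configuration with this profile and with $\theta_{0}\leq\theta$ in
  which the asymptotic variance of the TMLE equals $\sbar^{2}(h)$.
\end{theorem}

We now choose $h$. Suppose that $f_{2}$ is not almost surely constant, and let
$\varphi\in(0,\pi/2)$ be the angle between $f_{2}$ and the constant function
$1$, so that $\cos\varphi=P_{0}f_{2}/\|f_{2}\|$. Set
\begin{equation}
  \label{eq:star}
  \vartheta\equiv\min(\theta,\varphi/2),\qquad
  \sigma_{*}\equiv\|f_{2}\|\cos\vartheta\,\cos(\varphi-\vartheta),\qquad
  h_{*}\propto\sin(\varphi-\vartheta)f_{2}+\sin(\vartheta)\|f_{2}\|.
\end{equation}
When $\theta\geq\varphi/2$, this is (\ref{eq:half}).

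A {\em sequential scheme} sees $V_{1},\ldots,V_{N}$ and reads $n$ distinct
observations one after the other. Each choice may depend on all that has been
seen so far and on an independent source of randomness. An estimator may use
all of this information.

\begin{theorem}
  \label{thm:design}
  \begin{enumerate}
  \item[(i)] The minimum of $\sbar(h)$ over all designs is $\sigma_{*}$. It is
    attained at $h_{*}$ and, up to null sets, only there.
  \item[(ii)] For every profile $(\nu,f)$ with $f$ not constant, there is a
    saturated configuration with this profile and with $\theta_{0}\leq\theta$,
    and there is a path $dP_{t}\equiv(1+tS)dP_{0}$, with the following
    property. For all sequential schemes, all estimators $\hat{\psi}_{n}$ and
    every nondecreasing, lower semicontinuous $L:[0,\infty)\to[0,\infty)$,
    \begin{equation*}
      \sup_{K>0}\liminf_{n\to\infty}\sup_{|t|\leq K/\sqrt{n}}
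      E_{P_{t}}L\left(\sqrt{n}|\hat{\psi}_{n}-\Psi(P_{t})|\right)
      \geq EL(\sigma_{*}|Z|).
    \end{equation*}
  \end{enumerate}
\end{theorem}

In the configurations of Theorems~\ref{thm:sharp} and~\ref{thm:design}, $V$ is
a function of $(A,W)$. If the design depends on the context alone, then the
loss can be avoided by changing the propensity fit.

\begin{proposition}
  \label{prop:context}
  Suppose that {\bf A1}, {\bf A2}, {\bf A3} hold and that $h(V)$ is a function
  of $W$. Replace $\Pn\ell$ in (\ref{eq:fit}) by the unweighted sub-sample
  mean $\Pn(h\ell)$. Then (\ref{eq:tail}) holds with $\sigma_{1}(h)$ in place
  of $\sbar(h)$.
\end{proposition}

\paragraph{Comments.}
Assumption {\bf A2} holds without a penalty. It also holds when a well
specified, unpenalized model is enlarged by covariates whose coefficients are
subject to a lasso, group lasso or ridge penalty, or to a symmetric convex
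constraint, of any deterministic strength. It excludes the shrinkage of nonzero
coefficients, which can create a bias even under uniform sampling. Under
{\bf A2} the TMLE need not be asymptotically Gaussian, and (\ref{eq:tail})
comes from the Gaussian isoperimetric inequality. For a fixed model without
penalty, Proposition~\ref{prop:context} is the classical projection argument
applied to the law $hP_{0}$.

Since $\sbar(1)=\|f_{2}\|$, Theorem~\ref{thm:valid} contains the usual
guarantee for uniform sampling. Neither $\bar{\Sigma}_{n}$ nor $h_{*}$
requires any knowledge of $X$ or $\pen_{n}$ beyond the fitted values. In
particular, $h_{*}$ can be estimated from the same pilot sample as
$h^{\circ}$. Theorem~\ref{thm:valid} holds for every fixed design, so an
inaccurate pilot estimate of $f_{2}$ does not harm the coverage. When
$\theta\geq\varphi/2$ we have $h_{*}\geq1/2$, so that at least half of the
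budget is spent uniformly.

Theorems~\ref{thm:sharp} and~\ref{thm:design} describe the worst case given
the profile, which is the information used in~\cite{BCJ} to choose $h$ and to
compute $\sigma_{1}^{2}$. A particular $P_{0}$ may be more favorable. In the
setting of Theorem~\ref{thm:valid}(ii), one can estimate $\Pi f_{1}$ and use a
sandwich variance, which may give a shorter interval. By
Theorem~\ref{thm:design}(ii), no such refinement improves on $\sigma_{*}$ in
the worst case.

\section{Two examples}
\label{sec:examples}

\subsection{A rare outcome}

Let $W$ take finitely many values, let $Y$ be binary with risk
$r(W)\equiv P_{0}(Y=1|W)$, and let $A$ be a fair coin independent of $(W,Y)$.
Take $V\equiv Y$ and set $q\equiv P_{0}r$. Suppose that the propensity model
is saturated and that the outcome model has only an intercept. Then
\begin{equation*}
  f_{1}=2(2A-1)(Y-q),\qquad f_{1}-\Pi f_{1}=f_{0}=2(2A-1)(Y-r(W)).
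\end{equation*}
The design $h^{\circ}$ is balanced case-control sampling:
$h^{\circ}(1)=1/(2q)$ and $h^{\circ}(0)=1/(2(1-q))$. By
Theorem~\ref{thm:valid}(ii), the ratio of the true variance to the announced
one is
\begin{equation*}
  \frac{P_{0}\left[r(1-r)\{q(1-r)+r(1-q)\}\right]}{2q^{2}(1-q)^{2}}.
\end{equation*}
For small risks it is close to $1+\mathrm{Var}(r(W))/(2q^{2})$.

Suppose that the risk is $1\%$ in one tenth of the population and $0.1\%$
elsewhere. Then $\sin^{2}\theta_{0}\approx0.004$, and under uniform sampling
$\Sigma_{n}$ overstates the variance by $0.4\%$. Under $h^{\circ}$, the true
variance is $1.99$ times the announced one, and the $95\%$ interval has
asymptotic coverage $83\%$.

In units of $\|f_{2}\|$, the announced standard deviation is $0.087$ and the
true one is $0.123$. The value of $\sigma_{*}$ is $0.148$ if
$\theta=\theta_{0}$ and $0.544$ if $\theta=\pi/2$. A bound on $\theta_{0}$ is
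thus very valuable when the announced gain is large.

\subsection{An optimized design that only does harm}

In the second example, uniform sampling already delivers the variance
announced for $h^{\circ}$, and using $h^{\circ}$ spoils it. This example also
attains the largest inflation that is possible for a given range of weights.

\begin{corollary}
  \label{co:kanto}
  Let $\kappa\equiv\hmax/\hmin$.
  \begin{enumerate}
  \item[(i)] It holds that
    $\sigma_{1}^{2}(h)\leq\sbar^{2}(h)\leq\frac{(1+\kappa)^{2}}{4\kappa}
    \sigma_{1}^{2}(h)$. If $f_{2}>0$, the first inequality is strict unless
    $h=1$ almost surely.
  \item[(ii)] For every profile, there is a saturated configuration with this
    profile in which, for every design $h$, the TMLE has asymptotic variance
    $(P_{0}f_{2})^{2}P_{0}h^{-1}$. If $\nu$ is uniform on two points and
    $h=h^{\circ}$, then this variance equals
    $\frac{(1+\kappa)^{2}}{4\kappa}\sigma_{1}^{2}(h^{\circ})$.
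  \end{enumerate}
\end{corollary}

The factor $(1+\kappa)^{2}/(4\kappa)$ is Kantorovich's constant, which also
bounds the inefficiency of least squares under a misspecified
covariance~\cite{Watson55}. By (i) and Theorem~\ref{thm:sharp}, for any given
profile, the uniform design is the only one under which $\Sigma_{n}$ is always
conservative.

\section{Numerical illustration}
\label{sec:num}

Three optimized designs are reported in \cite[Section~4]{BCJ}, for a summary
measure with law $\nu=(1/6,1/3,1/2)$. They were obtained for a continuous
exposure, and we borrow them only as realistic profiles. Table~\ref{tab:num}
evaluates our formulas at these profiles with $\theta=\pi/2$. No simulation is
involved.

\begin{table}[h]
  \centering
  \begin{tabular}{c|ccc|cc}
    $h^{\circ}$ & announced v. & worst v. & worst c. & $h_{*}$ & worst v.\\
    \hline
    $(1.03,0.67,1.21)$ & 0.94 & 1.02 & 0.94 & $(1.01,0.84,1.10)$ & 0.97\\
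    $(0.30,0.60,1.50)$ & 0.79 & 1.28 & 0.88 & $(0.67,0.81,1.24)$ & 0.89\\
    $(4.66,0.53,0.09)$ & 0.27 & 3.03 & 0.44 & $(2.25,0.84,0.69)$ & 0.58
  \end{tabular}
  \caption{The middle columns give, under $h^{\circ}$, the announced variance,
    the worst-case variance, and the worst-case asymptotic coverage of the
    $95\%$ interval based on $\Sigma_{n}$. The last column gives the
    worst-case variance $\sigma_{*}^{2}$ under $h_{*}$. Variances are in units
    of $\|f_{2}\|^{2}$, the worst-case variance under uniform sampling.}
  \label{tab:num}
\end{table}

In all three rows, the worst case under $h^{\circ}$ is worse than under
uniform sampling. In the last row, the true variance can be eleven times the
announced one, whereas $h_{*}$ secures a reduction of $42\%$.

\appendix

\section{Proof of Theorem~\ref{thm:valid} and Proposition~\ref{prop:context}}

Below, $\lesssim$ hides constants that do not depend on $n$. We start with two
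lemmas. The first one is the geometric part of the argument.

\begin{lemma}
  \label{lem:geom}
  Let $f,\Delta\in L^{2}(P_{0})$ satisfy $E_{P_{0}}[f^{2}|V]=f_{2}^{2}$,
  $\|\Delta\|^{2}\leq P_{0}f\Delta$ and $\|\Delta\|\leq\|f\|\sin\theta$. Then
  $P_{0}(f-\Delta)^{2}h^{-1}\leq\sbar^{2}(h)$.
\end{lemma}

\begin{proof}
  Fix $a\in[1/2,1]$ and $c\in(0,\hmin)$. By the Cauchy-Schwarz inequality,
  pointwise,
  \begin{equation*}
    \frac{(f-\Delta)^{2}}{h}\leq\frac{a^{2}f^{2}}{h-c}
    +\frac{((1-a)f-\Delta)^{2}}{c}.
  \end{equation*}
  Since $1-a\geq0$ and $2a-1\geq0$, the two conditions on $\Delta$ give
  \begin{equation*}
    \|(1-a)f-\Delta\|^{2}\leq(1-a)^{2}\|f\|^{2}+(2a-1)\|\Delta\|^{2}
    \leq b_{\theta}^{2}(a)\|f\|^{2}.
  \end{equation*}
  Integrate the first inequality and take the infimum over $(a,c)$.
\end{proof}

The second lemma is a routine reduction to independent data.

\begin{lemma}
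  \label{lem:iid}
  The total variation distance between the law of the selected observations,
  listed by increasing index, and $(hP_{0})^{\otimes n}$ tends to $0$.
\end{lemma}

\begin{proof}
  Condition the independent pairs $(O_{i},\varepsilon_{i})_{i\leq N}$ on
  $\sum_{i}\varepsilon_{i}=n$. Under the resulting law, the selected
  observations are independent with law $hP_{0}$. Its density with respect to
  the law of $(O_{i},\eta_{i})_{i\leq N}$ is $\pi_{N}/E\pi_{N}$, where
  $\pi_{N}\equiv P(\sum_{i}\varepsilon_{i}=n|V_{1},\ldots,V_{N})$.

  A sum $B$ of independent Bernoulli variables with mean $\mu$ and variance
  $v$ satisfies
  \begin{equation*}
    \sup_{k\in\mathbb{Z}}\left|\sqrt{2\pi v}\,P(B=k)
      -e^{-(k-\mu)^{2}/(2v)}\right|\lesssim v^{-1/2}
  \end{equation*}
  with a universal constant, see~\cite{Pitman97}. Unconditionally, $\mu=n$ and
  $v\sim n$. Given $V_{1},\ldots,V_{N}$, we have
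  $\mu=n+O_{P}(n/\sqrt{N})=n+o_{P}(\sqrt{n})$ and $v=n(1+o_{P}(1))$. So the
  density tends to $1$ in probability. Being nonnegative with mean $1$, it
  does so in $L^{1}$.
\end{proof}

From now on, we may assume that the selected observations are independent with
law $hP_{0}$. Then $\Pn f$ is an average of $n$ independent copies of $f/h$,
with mean $P_{0}f$. Neither the estimator nor {\bf A2} is affected by a linear
change of coordinates, so we may also assume that $\mathcal{I}$ is the
identity matrix $I$. Thus $|X|\lesssim\sqrt{d}$, and the coordinates of
$s\equiv(A-g_{0}(1|W))X$ are orthonormal in $L^{2}(P_{0})$. Set
\begin{equation*}
  Z_{n}\equiv\sqrt{n}\,\Pn s,\qquad m\equiv P_{0}f_{1}s,\qquad
  u_{n}\equiv\beta_{n}-\beta_{0},
\end{equation*}
and note that $|Z_{n}|=O_{P}(\sqrt{d})$. The proof has four steps.

\medskip

{\em Step~1: the propensity fit.} We localize the criterion as in~\cite{KF00}.
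Let
\begin{equation*}
  L_{n}(v)\equiv n\Pn\ell(A,g_{\beta_{0}+v/\sqrt{n}}(1|W)),\qquad
  J_{n}(v)\equiv n\pen_{n}(\beta_{0}+v/\sqrt{n}),
\end{equation*}
and $\prox(z)\equiv\argmin_{v}\{|v-z|^{2}/2+J_{n}(v)\}$. This map is odd by
{\bf A2}. Since $z-\prox(z)$ is a subgradient of $J_{n}$ at $\prox(z)$, and
subgradients are monotone,
\begin{equation}
  \label{eq:firm}
  |\prox(z)-\prox(z')|^{2}\leq(\prox(z)-\prox(z'))^{\top}(z-z').
\end{equation}
In particular $\prox$ is $1$-Lipschitz, and $\tilde{v}\equiv\prox(Z_{n})$
satisfies $|\tilde{v}|\leq|Z_{n}|$.

We have $\nabla L_{n}(0)=-Z_{n}$. The matrix $\nabla^{2}L_{n}(0)$ has mean $I$,
and the expected squared Frobenius norm of $\nabla^{2}L_{n}(0)-I$ is
$O(P_{0}|X|^{4}/n)=O(d^{2}/n)$. The logarithm of $\expit'$ is $1$-Lipschitz,
and $|v^{\top}X|/\sqrt{n}\lesssim|v|\sqrt{d/n}$. Therefore, in operator norm,
\begin{equation*}
  \sup_{|v|\leq|Z_{n}|+1}\|\nabla^{2}L_{n}(v)-I\|_{\mathrm{op}}
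  =O_{P}(d/\sqrt{n}).
\end{equation*}
It follows that $L_{n}+J_{n}$ has at $\tilde{v}$ the subgradient
\begin{equation*}
  e_{n}\equiv\nabla L_{n}(\tilde{v})+Z_{n}-\tilde{v}
  =\int_{0}^{1}(\nabla^{2}L_{n}(r\tilde{v})-I)\tilde{v}\,dr,\qquad
  |e_{n}|=O_{P}(d^{3/2}/\sqrt{n})=o_{P}(1).
\end{equation*}
With probability tending to $1$, for all $|v|\leq1$,
\begin{equation*}
  (L_{n}+J_{n})(\tilde{v}+v)\geq(L_{n}+J_{n})(\tilde{v})-|e_{n}||v|+|v|^{2}/4.
\end{equation*}
If also $|e_{n}|<1/4$, then by convexity the minimizer exists and lies within
$4|e_{n}|$ of $\tilde{v}$. Hence
\begin{equation}
  \label{eq:un}
  |\sqrt{n}u_{n}-\prox(Z_{n})|=o_{P}(1).
\end{equation}
Consequently $|u_{n}|=O_{P}(\sqrt{d/n})$, $\sup|u_{n}^{\top}X|=o_{P}(1)$, and
$\Pn(u_{n}^{\top}X)^{2}\lesssim u_{n}^{\top}\nabla^{2}L_{n}(0)u_{n}
=O_{P}(d/n)$.

\medskip

{\em Step~2: expansion of the TMLE.} The number $t_{n}$ is the zero of the
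decreasing function $U_{n}(t)\equiv\Pn H_{g_{n}}(Y-Q_{n}^{t,g_{n}})$. Replace
successively $g_{n}$ by $g_{0}$, $\Pn$ by $P_{0}$ and $Q_{n}$ by $Q_{\infty}$.
By {\bf A3},
\begin{equation*}
  \sup_{|t-t_{1}|\leq1}|U_{n}(t)-U(t)|
  =O_{P}\left(\Pn|u_{n}^{\top}X|+n^{-1/2}+\|Q_{n}-Q_{\infty}\|\right)
  =o_{P}(d^{-1/2}).
\end{equation*}
Since $U'(t_{1})<0$, we get $t_{n}-t_{1}=o_{P}(d^{-1/2})$.

For $\omega\in\xR$, let $\Phi_{Q,t}(\omega)$ be the function
$D(Q^{t,g},g,\psi_{0})$ computed with $g(1|W)=\expit\omega$. It is a smooth
function of $(Q(0,W),Q(1,W),t,\omega)$, with bounded derivatives when
$Q\in\xQ$, $|t-t_{1}|\leq1$ and $\omega$ is bounded. Let $F_{Q,t}$ and
$\dot{F}_{Q,t}$ be its value and its derivative in $\omega$ at
$\omega=\logit g_{0}(1|W)$. They range over two fixed, uniformly bounded
classes with finite uniform entropy integrals. For every $\omega$,
\begin{equation*}
  \sum_{a=0,1}g(a|W)E_{P_{0}}[\Phi_{Q,t}(\omega)|A=a,W]
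  =Q_{0}(1,W)-Q_{0}(0,W)-\psi_{0}.
\end{equation*}
This identity and its derivative in $\omega$ give
\begin{equation}
  \label{eq:dr}
  P_{0}F_{Q,t}=0,\qquad P_{0}\dot{F}_{Q,t}X=-P_{0}F_{Q,t}s.
\end{equation}

Write $F_{n}$ and $\dot{F}_{n}$ when $(Q,t)=(Q_{n},t_{n})$, so that
$\|F_{n}-f_{1}\|=o_{P}(d^{-1/2})$. From $\Pn D_{n}=0$ and Taylor's formula,
\begin{equation*}
  (\psi_{n}^{*}-\psi_{0})\Pn1=\Pn D(Q_{n}^{*},g_{n},\psi_{0})
  =\Pn F_{n}+u_{n}^{\top}\Pn\dot{F}_{n}X+O_{P}(d/n).
\end{equation*}
By (\ref{eq:dr}) and asymptotic equicontinuity,
$\Pn F_{n}=\Pn f_{1}+o_{P}(n^{-1/2})$. The maximal inequality
\cite[Theorem~2.14.1]{vdVW96}, with an envelope proportional to $|X_{j}|$,
gives $E\sup_{Q,t}|(\Pn-P_{0})\dot{F}_{Q,t}X_{j}|^{2}\lesssim
P_{0}X_{j}^{2}/n$ for each coordinate $j$. Summing over $j$, we obtain
$u_{n}^{\top}(\Pn-P_{0})\dot{F}_{n}X=O_{P}(d/n)$. Finally, (\ref{eq:dr}) and
Bessel's inequality give
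\begin{equation*}
  |u_{n}^{\top}(P_{0}\dot{F}_{n}X+m)|\leq|u_{n}|\,\|F_{n}-f_{1}\|
  =o_{P}(n^{-1/2}).
\end{equation*}
In view of (\ref{eq:un}) and $|m|\leq\|f_{1}\|$, we have shown that
\begin{equation}
  \label{eq:exp}
  \sqrt{n}(\psi_{n}^{*}-\psi_{0})\Pn1
  =\Lambda_{n}(\sqrt{n}\,\Pn f_{1},Z_{n})+o_{P}(1),\qquad
  \Lambda_{n}(z_{0},z)\equiv z_{0}-m^{\top}\prox(z).
\end{equation}
Without a penalty, $\prox$ is the identity. Since $m^{\top}s=\Pi f_{1}$ and
$\Pn1\to1$, this proves (ii).

\medskip

{\em Step~3: Gaussian comparison.} We use the following
theorem~\cite{Zhai18}. Consider $n$ independent, identically distributed,
centered vectors of $\xR^{k}$ with norms at most $B$. Their sum divided by
$\sqrt{n}$ is within quadratic Wasserstein distance
$O(\sqrt{k}B(1+\log n)/\sqrt{n})$ of the centered Gaussian law with the same
covariance, the constant being universal.

We apply it to $(f_{1},s)/h$, for which $k=d+1$, $B\lesssim\sqrt{d}$ and the
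covariance is $\Gamma\equiv P_{0}(f_{1},s)(f_{1},s)^{\top}h^{-1}$. The distance
tends to $0$, and $\Lambda_{n}$ is $(1+\|f_{1}\|)$-Lipschitz. So, on a
suitable probability space, the right-hand side of the expansion
(\ref{eq:exp}) equals $\Lambda_{n}(\Gamma^{1/2}G)+o_{P}(1)$, with $G$ standard
Gaussian in $\xR^{d+1}$.

We claim that $y\mapsto\Lambda_{n}(\Gamma^{1/2}y)$ is $\sbar(h)$-Lipschitz.
Let $(z_{0},z)\equiv\Gamma^{1/2}y$, $(z_{0}',z')\equiv\Gamma^{1/2}y'$ and
$p\equiv\prox(z)-\prox(z')$. Set $M\equiv pp^{\top}/p^{\top}(z-z')$ if
$p\neq0$, and $M\equiv0$ otherwise. Then $p=M(z-z')$, and
$0\preceq M\preceq I$ by (\ref{eq:firm}). With $\Delta\equiv(Mm)^{\top}s$,
\begin{equation}
  \label{eq:lip}
  |\Lambda_{n}(z_{0},z)-\Lambda_{n}(z_{0}',z')|
  =|(1,-Mm)^{\top}\Gamma^{1/2}(y-y')|
  \leq\left(P_{0}(f_{1}-\Delta)^{2}h^{-1}\right)^{1/2}|y-y'|.
\end{equation}
On the one hand, $\|\Delta\|^{2}=|Mm|^{2}\leq m^{\top}Mm=P_{0}f_{1}\Delta$. On
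the other hand, $m=P_{0}(f_{1}-f_{0})s$, so that
$\|\Delta\|\leq|m|\leq\|f_{1}-f_{0}\|\leq\|f_{1}\|\sin\theta$.
Lemma~\ref{lem:geom} proves the claim.

The Gaussian isoperimetric inequality~\cite{Borell75} says that a
$\sigma$-Lipschitz function of $G$ exceeds its median by more than $x\sigma$
with probability at most $P(Z>x)$. Since $\Lambda_{n}$ is odd,
$\Lambda_{n}(\Gamma^{1/2}G)$ is symmetric. Hence
$P(|\Lambda_{n}(\Gamma^{1/2}G)|>x\sbar(h))\leq P(|Z|>x)$ for all $x>0$, and
(\ref{eq:tail}) follows by continuity of the right-hand side.

\medskip

{\em Step~4: the variance estimators.} By Steps~1 and~3,
$\sup|D_{n}-F_{n}|=o_{P}(1)$. The uniform law of large numbers then gives
$\Pn|D_{n}^{2}-f_{1}^{2}|=o_{P}(1)$, so $\Sigma_{n}\to\sigma_{1}^{2}(h)$.

Fix $\epsilon\in(0,1)$. For $c\in(0,\hmin)$, the number
$c'\equiv(1-\epsilon)c+\epsilon\hmin/2$ satisfies $c'\geq(1-\epsilon)c$ and
$h-c'\geq(1-\epsilon)(h-c)$. Restricting $c$ to
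$[\epsilon\hmin/2,(1-\epsilon/2)\hmin]$ therefore multiplies each infimum in
(\ref{eq:env}) by at most $(1-\epsilon)^{-1}$. On the restricted range,
$w_{a,c}$ is bounded and Lipschitz in $(a,c)$, so
$\Pn D_{n}^{2}w_{a,c}\to P_{0}f_{2}^{2}w_{a,c}$ uniformly, in probability.
Letting $\epsilon\to0$ gives $\bar{\Sigma}_{n}\to\sbar^{2}(h)$. This limit is
positive by Lemma~\ref{lem:geom} with $\Delta=0$, and the coverage statement
follows. \qed

\subsection*{Proof of Proposition~\ref{prop:context}.}

Choose the coordinates so that $P_{0}hss^{\top}=I$. Since $h$ is bounded away
from $0$ and $\infty$, we still have $|X|\lesssim\sqrt{d}$, and Bessel's
inequality holds up to a constant. Since $h$ is a function of $W$,
$P_{0}hs=0$. Steps~1 to~3 thus apply with $Z_{n}\equiv\sqrt{n}\,\Pn hs$, and
give (\ref{eq:lip}) with $\Delta\equiv h(Mm)^{\top}s$. Instead of
Lemma~\ref{lem:geom}, use
\begin{equation*}
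  P_{0}(f_{1}-\Delta)^{2}h^{-1}=\sigma_{1}^{2}(h)-2m^{\top}Mm+|Mm|^{2}
  \leq\sigma_{1}^{2}(h).
\end{equation*}
The isoperimetric inequality concludes as before. \qed

\section{Proof of Theorems~\ref{thm:sharp} and~\ref{thm:design} and of
  Corollary~\ref{co:kanto}}

In a saturated configuration, {\bf A1}--{\bf A3} hold and the scores span
$\mathcal{T}$. Hence $f_{1}-\Pi f_{1}=f_{0}$, and the asymptotic variance of
the TMLE is $P_{0}f_{0}^{2}h^{-1}$. All our configurations come from the next
lemma.

\begin{lemma}
  \label{lem:real}
  Let $(\nu,f)$ be a profile and let $k:\xV\to(0,\infty)$ satisfy
  $\nu[k(1-k)f^{2}]=0$. There is a saturated configuration with this profile
  in which $V$ is a function of $(A,W)$, $E_{P_{0}}[f_{1}|V]=0$ and
  $f_{0}=k(V)f_{1}$.
\end{lemma}

\begin{proof}
  Rescale $f$ so that $kf<1$. Set $\lambda_{v}\equiv(1-k(v))/k(v)$ and
  $\mu_{v}\equiv\nu(v)k(v)^{2}f(v)^{2}$. The hypothesis reads
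  $\sum_{v}\mu_{v}\lambda_{v}=0$. Let $R$ be the common value of
  $\sum_{v}\mu_{v}\max(\lambda_{v},0)$ and
  $\sum_{v}\mu_{v}\max(-\lambda_{v},0)$. We define the joint law of $(W',A)$,
  and the function $V$, by listing three kinds of values of $W'$.
  \begin{itemize}
  \item There is one value for each pair $(v,v')$ with
    $\lambda_{v}>0>\lambda_{v'}$. It occurs together with $A=1$ with
    probability $\mu_{v}\mu_{v'}|\lambda_{v'}|/R$, and then $V=v$. It occurs
    together with $A=0$ with probability $\mu_{v}\mu_{v'}\lambda_{v}/R$, and
    then $V=v'$.
  \item There is one value for each $v$ with $\lambda_{v}=0$. It has
    probability $\mu_{v}$. Given this value, $A$ is a fair coin and $V=v$.
  \item There is one {\em idle} value for each $v$. It has probability
    $\nu(v)-\mu_{v}>0$. Given this value, $A$ is a fair coin and $V=v$.
  \end{itemize}
  The probability that $V=v$ and $W'$ is not idle equals $\mu_{v}$. Hence
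  $V\sim\nu$. Moreover, $E[\lambda_{V}|W']=0$.

  Let $W\equiv(W',\zeta)$, where $\zeta$ is a fair sign independent of
  $(W',A)$. Set $\tau(W)\equiv0$ if $W'$ is idle and $\tau(W)\equiv\zeta$
  otherwise. For a small $\epsilon>0$, let $Y\equiv1/2+\epsilon A\tau(W)$.
  Then $\psi_{0}=0$ and $f_{0}=\epsilon\tau(W)$.

  The function $\lambda_{V}\tau(W)$ belongs to $\mathcal{T}$, so it can be
  written $H_{g_{0}}(A,W)\chi(W)$. Set
  $Q_{\infty}\equiv Q_{0}-\epsilon\chi(W)$, which takes its values in $(0,1)$
  if $\epsilon$ is small. Then $U(0)=0$, so $Q_{1}=Q_{\infty}$ and
  \begin{equation*}
    f_{1}=\epsilon\lambda_{V}\tau(W)+\epsilon\tau(W)=f_{0}/k(V).
  \end{equation*}
  Finally, $E[f_{1}|V]=0$ by symmetry of $\zeta$, and
  $E[f_{1}^{2}|V=v]=\epsilon^{2}\mu_{v}/(\nu(v)k(v)^{2})=\epsilon^{2}f(v)^{2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}.}

Let $\mathcal{C}$ be the convex set of pairs $(x,y)$ of functions on $\xV$
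such that $x^{2}\leq f^{2}y$. They stand for $E[f_{1}\Delta|V]$ and
$E[\Delta^{2}|V]$. Consider the problem of maximizing
$\nu[(f^{2}-2x+y)/h]$ over $\mathcal{C}$ subject to
\begin{equation}
  \label{eq:cons}
  \nu y\leq\nu x,\qquad\nu y\leq\sin^{2}\theta\;\nu f^{2}.
\end{equation}
The feasible set is compact, so a maximizer exists. At a maximizer, the first
constraint is an equality. Otherwise $x(v)>0$ for some $v$, and decreasing
$x(v)$ slightly would preserve feasibility and increase the objective.

Both constraints are strict at $(\epsilon f^{2},\epsilon^{2}f^{2})$ for small
$\epsilon>0$. By the Lagrange multiplier theorem for convex programs
\cite[Section~8.3]{Luenberger69}, there are $\lambda_{1},\lambda_{2}\geq0$
such that the maximizer also maximizes
\begin{equation*}
  \nu\left[\frac{f^{2}-2x+y}{h}+\lambda_{1}(x-y)
    +\lambda_{2}(f^{2}\sin^{2}\theta-y)\right]
\end{equation*}
over all of $\mathcal{C}$, with the same maximum. This expression can be
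maximized separately at each $v$. Letting $y\to\infty$ shows that
$\lambda_{1}+\lambda_{2}\geq1/\hmin$. Set
$c\equiv1/(\lambda_{1}+\lambda_{2})\in(0,\hmin]$ and
$a\equiv1-c\lambda_{1}/2\in[1/2,1]$. On the boundary of $\mathcal{C}$, where
$x=(1-k)f^{2}$ and $y=(1-k)^{2}f^{2}$ with $k$ real, the integrand equals
\begin{equation}
  \label{eq:lag}
  f^{2}\left(\frac{k^{2}}{h}-\frac{(k-a)^{2}}{c}
    +\frac{b_{\theta}^{2}(a)}{c}\right).
\end{equation}
This is unbounded in $k$ at any $v$ with $h(v)=c$. Hence $c<\hmin$. The
integrand is then strictly decreasing in $y$, so the maximizer lies on the
boundary at every $v$. The maximum of (\ref{eq:lag}) is $f^{2}w_{a,c}$, and it
is attained only at $k=ah/(h-c)>0$. For this $k$,
\begin{equation*}
  \nu[k^{2}f^{2}/h]=\nu[f^{2}w_{a,c}],\qquad
  \nu[k(1-k)f^{2}]=0,\qquad
  \nu[(1-k)^{2}f^{2}]\leq\sin^{2}\theta\;\nu f^{2},
\end{equation*}
where the last two relations restate (\ref{eq:cons}). Apply
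Lemma~\ref{lem:real}. The third relation gives $\theta_{0}\leq\theta$, and the
first gives $P_{0}f_{0}^{2}h^{-1}=P_{0}f_{2}^{2}w_{a,c}\geq\sbar^{2}(h)$. The
reverse inequality is Lemma~\ref{lem:geom} with $\Delta=f_{1}-f_{0}$. \qed

\subsection*{Proof of Theorem~\ref{thm:design}.}

{\em Part (i).} By homogeneity, assume that $\|f_{2}\|=1$. Define
\begin{equation*}
  a\equiv\frac{\cos\vartheta\,\sin(\varphi-\vartheta)}{\sin\varphi}
  =\frac{1}{2}+\frac{\sin(\varphi-2\vartheta)}{2\sin\varphi},\qquad
  b\equiv\frac{\cos\vartheta\,\sin\vartheta}{\sin\varphi},\qquad
  \rho\equiv af_{2}+b.
\end{equation*}
Then $a\in[1/2,1]$ and $b>0$. In the plane spanned by $f_{2}$ and $1$, the
function $\rho/\cos\vartheta$ is the unit vector obtained by rotating $f_{2}$
towards $1$ by the angle $\vartheta$. Therefore
\begin{equation}
  \label{eq:rho}
  P_{0}\rho^{2}=P_{0}\rho f_{2}=\cos^{2}\vartheta,\qquad
  P_{0}\rho=\sigma_{*},\qquad h_{*}=\rho/\sigma_{*}.
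\end{equation}

By (\ref{eq:rho}), $\Delta\equiv f_{2}-\rho$ satisfies
$\|\Delta\|^{2}=P_{0}f_{2}\Delta=\sin^{2}\vartheta\leq\sin^{2}\theta$. For any
design $h$, Lemma~\ref{lem:geom} with $f=f_{2}$ and the Cauchy-Schwarz
inequality yield
\begin{equation*}
  \sbar^{2}(h)\geq P_{0}\rho^{2}h^{-1}\geq(P_{0}\rho)^{2}=\sigma_{*}^{2}.
\end{equation*}
The second inequality is strict unless $h=h_{*}$ almost surely.

Conversely, (\ref{eq:rho}) gives
$b^{2}=\|\rho-af_{2}\|^{2}=a^{2}+(1-2a)\cos^{2}\vartheta=b_{\vartheta}^{2}(a)$.
This equals $b_{\theta}^{2}(a)$, because either $\vartheta=\theta$ or $a=1/2$.
For $0<c<b/\sigma_{*}$ we have $c<\inf h_{*}$ and
$h_{*}-c>af_{2}/\sigma_{*}$. Hence
$\sbar^{2}(h_{*})\leq\sigma_{*}aP_{0}f_{2}+b^{2}/c$. As
$c\uparrow b/\sigma_{*}$, the right-hand side tends to
$\sigma_{*}P_{0}\rho=\sigma_{*}^{2}$.

\medskip

{\em Part (ii).} Normalize $f$ so that $\nu f^{2}=1$, and build $\rho$ from
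$f$ as above. By (\ref{eq:rho}), Lemma~\ref{lem:real} applies to
$k\equiv\rho/f$, and the resulting configuration has
$\theta_{0}=\vartheta\leq\theta$. As in the efficiency bounds for adaptive
experiments of~\cite{Armstrong22}, we choose a path along which every
observation carries the same information. Let $S\equiv f_{1}/f_{2}(V)$. It is
bounded, with
\begin{equation*}
  E_{P_{0}}[S|V]=0,\qquad E_{P_{0}}[S^{2}|V]=1.
\end{equation*}
For small $|t|$, $P_{t}$ has the same support as $P_{0}$, so the saturated
propensity model remains well specified. The regression $Q_{0}$ does not move,
and $Q_{0}(1,W)-Q_{0}(0,W)=f_{0}$ by construction. Therefore
\begin{equation*}
  \Psi(P_{t})=P_{t}f_{0}=tP_{0}f_{0}S=tP_{0}kf_{2}=t\sigma_{*}.
\end{equation*}

The law of $V$ does not depend on $t$. Let $i_{1},\ldots,i_{n}$ be the indices
read by a sequential scheme. Given all that was seen before it is read,
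$O_{i_{j}}$ has law $P_{t}(\cdot|V=V_{i_{j}})$, whose density with respect to
$P_{0}(\cdot|V=V_{i_{j}})$ is $1+tS$. The rule of the scheme does not depend
on $t$. Hence, with $S_{j}\equiv S(O_{i_{j}})$, the log-likelihood ratio at
$t=u/\sqrt{n}$ is
\begin{equation*}
  \sum_{j=1}^{n}\log\left(1+\frac{uS_{j}}{\sqrt{n}}\right)
  =\frac{u}{\sqrt{n}}\sum_{j=1}^{n}S_{j}
  -\frac{u^{2}}{2n}\sum_{j=1}^{n}S_{j}^{2}+O(n^{-1/2}).
\end{equation*}
Under $P_{0}$, both $(S_{j})$ and $(S_{j}^{2}-1)$ are bounded martingale
differences. Thus $n^{-1}\sum_{j}S_{j}^{2}\to1$ in probability, and
$n^{-1/2}\sum_{j}S_{j}$ converges in law to $Z$ by the martingale central
limit theorem. Whatever the scheme, the experiments are locally asymptotically
normal with information $1$, and $\sqrt{n}\Psi(P_{u/\sqrt{n}})=u\sigma_{*}$.
In this situation, the stated inequality is the conclusion of the local
asymptotic minimax theorem \cite[Theorem~3.11.5]{vdVW96}. \qed

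\subsection*{Proof of Corollary~\ref{co:kanto}.}

{\em Part (i).} The lower bound is Lemma~\ref{lem:geom} with $\Delta=0$. If
$f_{2}>0$ and $h$ is not almost surely constant, then $1$ and $1/h$ are
linearly independent in $L^{2}(f_{2}^{2}P_{0})$. So some linear combination
$e$ of them satisfies $P_{0}ef_{2}^{2}>0>P_{0}ef_{2}^{2}h^{-1}$. For small
$\epsilon>0$, $\Delta\equiv\epsilon ef_{1}$ meets the conditions of
Lemma~\ref{lem:geom} and $P_{0}(f_{1}-\Delta)^{2}h^{-1}>\sigma_{1}^{2}(h)$.

For the upper bound, take $a=1/2$ and $c=\hmin\,\hmax/(\hmin+\hmax)$. Then
$hw_{a,c}=h^{2}/(4c(h-c))$ is a convex function of $h\in[\hmin,\hmax]$, equal
to $(1+\kappa)^{2}/(4\kappa)$ at both endpoints.

{\em Part (ii).} Lemma~\ref{lem:real} applies to $k\equiv(\nu f)/f$. It gives
$E[f_{0}^{2}|V]=(P_{0}f_{2})^{2}$, so the asymptotic variance is
$(P_{0}f_{2})^{2}P_{0}h^{-1}$. Moreover,
$\sigma_{1}^{2}(h^{\circ})=(P_{0}f_{2})^{2}$. If $\nu$ is uniform on two
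points, then $P_{0}h^{-1}=P_{0}h\times P_{0}h^{-1}=(1+\kappa)^{2}/(4\kappa)$.
\qed

\begin{thebibliography}{99}

\bibitem{Armstrong22} T.~B. Armstrong. Asymptotic efficiency bounds for a
  class of experimental designs. arXiv:2205.02726, 2022.

\bibitem{Benkeser17} D.~Benkeser, M.~Carone, M.~J. van der Laan and P.~B.
  Gilbert. Doubly robust nonparametric inference on the average treatment
  effect. {\em Biometrika}, 104:863--880, 2017.

\bibitem{BCJ} P.~Bertail, A.~Chambaz and E.~Joly. Practical targeted learning
  from large data sets by survey sampling. arXiv:1606.09522, 2016.

\bibitem{Borell75} C.~Borell. The Brunn-Minkowski inequality in Gauss space.
  {\em Invent. Math.}, 30:207--216, 1975.

\bibitem{CM26} H.~Chiba and K.~Morikawa. Semiparametric efficient inference
  under non-informative complex survey designs. arXiv:2609.17288, 2026.

\bibitem{Hahn98} J.~Hahn. On the role of the propensity score in efficient
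  semiparametric estimation of average treatment effects. {\em Econometrica},
  66:315--331, 1998.

\bibitem{Hajek64} J.~H\'ajek. Asymptotic theory of rejective sampling with
  varying probabilities from a finite population. {\em Ann. Math. Statist.},
  35:1491--1523, 1964.

\bibitem{HE04} M.~Henmi and S.~Eguchi. A paradox concerning nuisance
  parameters and projected estimating functions. {\em Biometrika},
  91:929--941, 2004.

\bibitem{Hesterberg95} T.~Hesterberg. Weighted average importance sampling and
  defensive mixture distributions. {\em Technometrics}, 37:185--194, 1995.

\bibitem{Karim26} M.~E. Karim. Cross-fitted survey-weighted TMLE with
  design-based variance for causal machine learning. arXiv:2606.30918, 2026.

\bibitem{KF00} K.~Knight and W.~Fu. Asymptotics for lasso-type estimators.
  {\em Ann. Statist.}, 28:1356--1378, 2000.

\bibitem{LZC25} P.~Li, T.~Zrnic and E.~J. Cand\`es. Robust sampling for active
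  statistical inference. In {\em Advances in Neural Information Processing
    Systems}, 2025.

\bibitem{Luenberger69} D.~G. Luenberger. {\em Optimization by Vector Space
    Methods}. Wiley, 1969.

\bibitem{Pitman97} J.~Pitman. Probabilistic bounds on the coefficients of
  polynomials with only real zeros. {\em J. Combin. Theory Ser. A},
  77:279--303, 1997.

\bibitem{Qiu26} S.~Qiu, S.~Gruber, P.~A. Shaw, B.~D. Williamson and M.~J. van
  der Laan. Efficient targeted maximum likelihood estimators for two-phase
  design problems. arXiv:2602.24131, 2026.

\bibitem{RH22} S.~A. Reifeis and M.~G. Hudgens. On variance of the treatment
  effect in the treated when estimated by inverse probability weighting. {\em
    Amer. J. Epidemiol.}, 191:1092--1097, 2022.

\bibitem{RRZ94} J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of
  regression coefficients when some regressors are not always observed. {\em
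    J. Amer. Statist. Assoc.}, 89:846--866, 1994.

\bibitem{vdLLC24} L.~van der Laan, A.~Luedtke and M.~Carone. Doubly robust
  inference via calibration. arXiv:2411.02771, 2024.

\bibitem{vdLR03} M.~J. van der Laan and J.~M. Robins. {\em Unified Methods for
    Censored Longitudinal Data and Causality}. Springer, 2003.

\bibitem{vdVW96} A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence
    and Empirical Processes}. Springer, 1996.

\bibitem{Watson55} G.~S. Watson. Serial correlation in regression analysis.~I.
  {\em Biometrika}, 42:327--341, 1955.

\bibitem{Zhai18} A.~Zhai. A high-dimensional CLT in $\mathcal{W}_{2}$ distance
  with near optimal convergence rate. {\em Probab. Theory Related Fields},
  170:821--845, 2018.

\bibitem{ZC24} T.~Zrnic and E.~J. Cand\`es. Active statistical inference. In
  {\em Proceedings of the 41st International Conference on Machine Learning},
  2024.

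\end{thebibliography}

\end{document}
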